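\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{A short proof of the null limit of the likelihood ratio test for
quantitative trait locus effects in location and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantitative trait locus can change the spread of a trait as well as its
level. For backcross data from a general location-scale family, Liu, Li, Liu
and Pu proved that the maximum likelihood estimators are root-$n$ consistent
under the null hypothesis, and they found the limiting distribution of the
likelihood ratio test in explicit form. We give a short, self-contained proof
of their theorem, with no restriction on the locations or scales. The main step
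bounds the supremum of the square root of the likelihood ratio by an integral,
whose expectation is controlled by Hellinger affinities. This one estimate
excludes all parameters outside a shrinking neighbourhood of the truth, and one
Taylor expansion then gives both the rate and the limit. Three of the seven
original regularity conditions are not needed.
\end{abstract}

\section{Introduction}

Interval mapping \citep{LB} asks whether a quantitative trait locus (QTL) lies
between two genetic markers. In a backcross, the genotypes at the markers split
the individuals into four groups. In the absence of double recombination, the
QTL genotype is known in the first and fourth groups and hidden in the other
two. If $f_1$ and $f_2$ are the trait densities for the two QTL genotypes, the
observations are independent, with
\begin{equation}\label{model}
y_{ij}\sim w_if_1+(1-w_i)f_2,\qquad
(w_1,w_2,w_3,w_4)=(1,\theta,1-\theta,0),
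\end{equation}
for $i=1,\dots,4$ and $j=1,\dots,n_i$. The unknown $\theta\in[0,1]$ describes
the position of the QTL. It disappears from the model under the hypothesis
$f_1=f_2$ of no QTL effect, so the likelihood ratio test (LRT) has a
nonstandard limit.

For normal densities with a common variance and bounded means, \citet{CC}
showed that this limit is the supremum of a chi-square process. Explicit
descriptions of such suprema were given by \citet{ZCL} and \citet{ADR}.
\citet{LLLP} treated a general location-scale family in which both locations
and both scales are unrestricted. Their Theorem~1 is the subject of this paper.

The main obstacle is consistency. General limit theorems for tests with an
unidentified nuisance parameter, such as that of \citet[Assumption~3]{EHBA},
take consistency as a hypothesis. Here the parameter space is not compact, and
the likelihoods of the second and third groups are unbounded. \citet{LLLP} deal
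with this in a lemma whose lengthy proof occupies part of a separate
supplement. The usual method for location-scale mixtures, as in \citet{CLL} and
\citet{LLLPb}, divides the parameter space according to the sizes of the
scales. It then counts observations in short intervals to exclude small scales,
and compactifies what remains in order to use the argument of \citet{KW}.

Our proof simplifies each stage of the theorem. First, we prove consistency by
computing one expectation, with no division into cases, counting of
observations, compactification, or uniform law of large numbers. Second, the
same computation gives the preliminary rate $n^{-2/5}$. At that rate the
log-likelihood is uniformly within $o_p(1)$ of a quadratic function, so separate
upper and lower bounds are unnecessary, and the limit follows from the ordinary
central limit theorem. Third, we obtain the explicit representation by expanding
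the squared modulus of a complex number. Apart from elementary probability and
calculus, the only result we quote is Young's convolution inequality.

The devices in the first step have well-known precedents. Replacing a density
by its local supremum goes back to \citet{Wald}. Controlling square roots of
likelihood ratios by Hellinger affinities is the method of \citet{IH} and
\citet{WS}. \citet[Lemma~5.2]{GS} bound a supremum by an integral of local
suprema, and our treatment of $\theta$ is a binomial bound familiar from
universal coding \citep[Chapter~13]{CT}. What we add is their combination with
the invariant measure of the location-scale group and Young's inequality, which
covers the whole parameter space of \eqref{model} at once.

Section~2 states the theorem and explains the argument, and Section~3 contains
a brief discussion. The conditions and the complete proof are in the Appendix.

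\section{Main results}

Let $f$ be a known density and put
$f(y;\mu,\sigma)=\sigma^{-1}f\{(y-\mu)/\sigma\}$. In \eqref{model}, take
$f_h=f(\cdot\,;\mu_h,\sigma_h)$ with $\mu_h\in\mathbb R$ and $\sigma_h>0$,
$h=1,2$. The null hypothesis is $H_0:(\mu_1,\sigma_1)=(\mu_2,\sigma_2)$.

\subsection{Asymptotic properties under the null}

Write $n=n_1+\dots+n_4$ and
\[
l_n(\theta,\mu_1,\mu_2,\sigma_1,\sigma_2)
=\sum_{i=1}^4\sum_{j=1}^{n_i}\log\{w_if_1(y_{ij})+(1-w_i)f_2(y_{ij})\}.
\]
A maximum likelihood estimator (MLE)
$(\hat\theta,\hat\mu_1,\hat\mu_2,\hat\sigma_1,\hat\sigma_2)$ is any global
maximizer of $l_n$, and the LRT statistic is
\[
R_n=2\Big(\sup l_n-\sup_{H_0}l_n\Big).
\]
As in \citet{LLLP}, the limiting group proportions are determined by the
recombination frequency $r\in(0,1)$ of the markers:
\begin{equation}\label{design}
n_i/n\to p_i,\qquad p_1=p_4=(1-r)/2,\qquad p_2=p_3=r/2.
\end{equation}

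To describe the limit, let $z_{11},z_{12},z_{21},z_{22}$ be independent
standard normal variables. Put
$\tau(\theta)=1-r+r(2\theta-1)^2=1+4r\theta(\theta-1)$ and
\begin{equation}\label{Z}
Z_h(\theta)=\frac{\sqrt{1-r}\,z_{h1}+\sqrt r\,(2\theta-1)z_{h2}}
{\sqrt{\tau(\theta)}},\qquad h=1,2.
\end{equation}
With $\gamma=\arccos\sqrt{1-r}$, the sets
\begin{align*}
A_1&=[-\gamma,\gamma]\cup[\pi-\gamma,\pi]\cup[-\pi,-\pi+\gamma],\\
A_2&=[\gamma,\pi/2]\cup[-\pi+\gamma,-\pi/2],\\
A_3&=[\pi/2,\pi-\gamma]\cup[-\pi/2,-\gamma]
\end{align*}
cover $[-\pi,\pi]$ and overlap only at endpoints.

\begin{thm}\label{main}
Assume \eqref{design} and Conditions A2, A4, A5 and A6 in the Appendix, and let
all observations have density $f(y;\mu_0,\sigma_0)$. Then both suprema in $R_n$
are attained with probability tending to one, and
\begin{itemize}
\item[(i)] $\hat\mu_h=\mu_0+O_p(n^{-1/2})$ and
$\hat\sigma_h=\sigma_0+O_p(n^{-1/2})$ for $h=1,2$;
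\item[(ii)] $R_n\dto R=\sup_{0\le\theta\le1}\{Z_1^2(\theta)+Z_2^2(\theta)\}$.
\end{itemize}
Moreover, let $\rho_1,\rho_2,U_1,U_2$ be independent, with $\rho_h>0$,
$\rho_h^2\sim\chi_2^2$ and $U_h$ uniform on $[-3\pi/4,5\pi/4]$, and put
$\eta=(U_1+U_2)/2-\pi/4$. Then
\begin{equation}\label{rep}
R\stackrel d=\frac{\rho_1^2+\rho_2^2}{2}+\rho_1\rho_2
\{I_{A_1}(\eta)+I_{A_2}(\eta)\cos(2\eta-2\gamma)
+I_{A_3}(\eta)\cos(2\eta+2\gamma)\}.
\end{equation}
\end{thm}

This is Theorem~1 of \citet{LLLP} without three of its hypotheses: the
integrability of $\log f$ (their A1), the identifiability of two-component
mixtures (A3), and the existence of an upper bound function for small scales
(A7).

\subsection{Idea of the proof}

At a fixed parameter value, the square root of the likelihood ratio is easy to
control. Each observation in the first or fourth group multiplies its
expectation by a Hellinger affinity, which is less than one if the
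corresponding component is wrong. Each observation in the other two groups
multiplies it by at most one, however sharply peaked the mixture is. Thus the
unboundedness of the mixture likelihood does no harm to expectations.

To pass from a fixed value to a supremum, we replace $f$ by a slightly flatter
density $q$. The likelihood at any point is then at most a constant times the
$q$-likelihood at every point of a small box around it. The sides of the box
are proportional to $\sigma/n$, so all boxes have the same mass under
$\sigma^{-2}d\mu\,d\sigma$. The supremum is therefore bounded by a power of $n$
times an integral, and expectations can be taken under the integral sign. This
is Lemma~\ref{global}. Lemma~\ref{local} is the Taylor expansion on the
neighbourhood that remains.

\section{Discussion}

The proof also covers the test with a common scale. The constraint
$\sigma_1=\sigma_2$ sets the second coordinate of $v_2$ to zero in
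\eqref{split} below, and the limit then has the law of
$\sup_\theta Z_1^2(\theta)$. This recovers Parts (i) and (ii) of Theorem~2 of
\citet{LLLP}.

The tail condition A6 serves only to make the integral in \eqref{young} finite.
A condition of this kind already appears in the treatment of a single
location-scale sample by \citet{Pitman}. The assumption of no double
recombination is essential to our argument, since the first and fourth groups
supply the affinities that are integrated.

\section*{Appendix}

\subsection*{Regularity conditions}

We keep the labels of \citet{LLLP}.
\begin{description}
\item[A2. (Smoothness)] The density $f$ is positive and three times
continuously differentiable on $\mathbb R$.
\item[A4. (Uniform boundedness)] There is a function $g$ with
$\int gf<\infty$ such that $|\partial f(y;\mu,\sigma)/f(y)|^3\le g(y)$ for all
$y$. Here $\partial$ is any partial derivative in $(\mu,\sigma)$ of order at
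most two, taken at $(0,1)$, or of order three, taken anywhere in a fixed
neighbourhood of $(0,1)$.
\item[A5. (Positive definiteness)] Under $f$, the score
$S(y)=\nabla_{(\mu,\sigma)}f(y;0,1)/f(y)$ has a positive definite covariance
matrix $\bm A$.
\item[A6. (Tail condition)] For some $\beta>1$, the function
$(1+|y|)^\beta f(y)$ is bounded.
\end{description}

\subsection*{Two technical lemmas}

Replacing $y_{ij}$ by $(y_{ij}-\mu_0)/\sigma_0$, we may assume that the true
value of $\xi=(\mu,\sigma)$ is $\xi_0=(0,1)$. Throughout, $n$ is large, and $c$
and $C$ are positive constants that depend only on $f$ and $r$ and may change
from line to line. We write $|\cdot|$ for the Euclidean and operator norms and
$\|\cdot\|_\nu$ for the norm of $L^\nu(\mathbb R)$.

For a density $q$, put $q_\xi(y)=\sigma^{-1}q\{(y-\mu)/\sigma\}$ and
\[
L^q(\theta,\xi_1,\xi_2)=\prod_{i,j}
\frac{w_iq_{\xi_1}(y_{ij})+(1-w_i)q_{\xi_2}(y_{ij})}{f(y_{ij})}.
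\]
Thus $L=L^f$ is the likelihood divided by its value at the truth. Let
\[
\epsilon_n=n^{-2/5},\qquad
\Omega_n=\{(\theta,\xi_1,\xi_2):0\le\theta\le1,\
|\xi_1-\xi_0|\le\epsilon_n,\ |\xi_2-\xi_0|\le\epsilon_n\}.
\]

Let $W(y)$ be the Hessian of $\xi\mapsto f_\xi(y)$ at $\xi_0$, divided by
$2f(y)$. By A2, A4 and Taylor's theorem, a constant multiple $G$ of $g^{1/3}$
satisfies $EG^3<\infty$, $|S|+|W|\le G$, and
\begin{equation}\label{taylor}
\big|f_{\xi_0+d}/f-1-d^\top S-d^\top Wd\big|\le|d|^3G
\end{equation}
for all small $d\in\mathbb R^2$. In particular,
$|f_{\xi_0+d}/f-1|\le2|d|G$. Integrating \eqref{taylor} against $f$ gives
$d^\top ES+d^\top(EW)d=O(|d|^3)$, so $ES=0$ and $EW=0$.

\begin{lem}\label{global}
Under the conditions of Theorem~\ref{main},
\[
E\sup_{\Omega_n^c}L^{1/2}\le Cn^{9/2}\exp(-cn^{1/5}).
\]
\end{lem}

\begin{proof}
\emph{Step 1: flattening the density.} Define a density $q$, depending on $n$,
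and its normalizing constant $\kappa\ge1$ by
\[
\kappa q(x)=\max\{t f(s+tx):|s|\le1/n,\ |t-1|\le1/n\}.
\]
Since $tf(s+tx)=f(x;-s/t,1/t)$, \eqref{taylor} gives $\kappa q\le(1+CG/n)f$,
and hence $\kappa\le1+C/n$. Since $1+|s+tx|\ge(1+|x|)/2$, Condition A6 gives
$q(x)\le C(1+|x|)^{-\beta}$.

Let $d\lambda=\sigma^{-2}d\mu\,d\sigma$. For every $\xi=(\mu,\sigma)$, the box
\[
B(\xi)=\{(\mu+\sigma s,\sigma t):|s|\le1/n,\ |t-1|\le1/n\}
\]
has $\lambda$-measure $\iint t^{-2}ds\,dt\ge n^{-2}$. Taking
$x=(y-\mu-\sigma s)/(\sigma t)$ in the definition of $q$ shows that
\begin{equation}\label{dom}
f_\xi\le\kappa q_{\xi'}\qquad\text{for all }\xi'\in B(\xi).
\end{equation}
Put $M(\xi_1,\xi_2)=\max_\theta L^q(\theta,\xi_1,\xi_2)$. As $\kappa^n\le C$,
we have $L(\theta,\xi_1,\xi_2)\le CM(\xi_1',\xi_2')$ whenever
$\xi_h'\in B(\xi_h)$, $h=1,2$. Averaging the square root of this inequality
yields
\begin{equation}\label{average}
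L^{1/2}(\theta,\xi_1,\xi_2)\le
Cn^4\iint_{B(\xi_1)\times B(\xi_2)}M^{1/2}\,d\lambda\,d\lambda.
\end{equation}

\emph{Step 2: the expectation at a point.} Fix $\xi_1,\xi_2$ and let
$N=n_2+n_3$. Each of the $N$ factors of $L^q$ from the second and third groups
has the form $\theta Y+(1-\theta)Y'$ with $Y,Y'\ge0$ and $EY=EY'=1$. By
independence, their product expands as
\[
\sum_{l=0}^N\binom Nl\theta^l(1-\theta)^{N-l}V_l,
\]
where the $V_l$ are nonnegative, have mean one, and do not involve $\theta$.
For every $\theta$ this is at most $\sum_lV_l$, whose mean is $N+1\le n$.
Independence of the groups and Jensen's inequality give
\begin{equation}\label{point}
EM^{1/2}(\xi_1,\xi_2)\le n^{1/2}a(\xi_1)^{n_1}a(\xi_2)^{n_4},
\qquad\text{where } a(\xi)=\int\sqrt{q_\xi f}\le1.
\end{equation}

\emph{Step 3: two bounds on the affinity.} Fix $k>\max\{4,4/(\beta-1)\}$. We
claim that
\begin{gather}
a(\xi')\le\exp(-c\epsilon_n^2)\quad
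\text{if }|\xi-\xi_0|>\epsilon_n\text{ and }\xi'\in B(\xi),\label{gap}\\
\int a^k\,d\lambda\le C.\label{young}
\end{gather}

For \eqref{gap}, choose $x\in\{-1,1\}$ so that
$|\mu+\sigma x-x|=|\mu|+|\sigma-1|>\epsilon_n$. Let $F$ be the distribution
function of $f$. The half-line $(-\infty,\mu+\sigma x]$ has probability $F(x)$
under $f_\xi$, so
\[
\|f_\xi-f\|_1\ge|F(x)-F(\mu+\sigma x)|\ge\epsilon_n\min_{[-2,2]}f.
\]
By \eqref{dom},
$\|f_\xi-q_{\xi'}\|_1=2\int(f_\xi-q_{\xi'})^+\le2(\kappa-1)\le C/n$. Hence
$\|q_{\xi'}-f\|_1\ge c\epsilon_n$. The Cauchy--Schwarz inequality gives
$\|q_{\xi'}-f\|_1^2\le4\{1-a(\xi')^2\}$, and \eqref{gap} follows.

For \eqref{young}, observe that $\mu\mapsto a(\mu,\sigma)$ is the convolution
of $\{\sigma^{-1}q(-\,\cdot/\sigma)\}^{1/2}$ with $f^{1/2}$. Young's inequality
states that $\|\varphi*\psi\|_k\le\|\varphi\|_\nu\|\psi\|_{\nu'}$ when
$k,\nu,\nu'\ge1$ and $1/\nu+1/\nu'=1+1/k$. Apply it with
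$1/\nu=1/2+l/k$ and $1/\nu'=1/2+(1-l)/k$, for $l=0$ and for $l=2$. By the
choice of $k$, these numbers are positive and smaller than both $1$ and
$\beta/2$. The tail bounds on $q$ and $f$ therefore give
\[
\int a(\mu,\sigma)^k\,d\mu\le
\big(\sigma^{1/\nu-1/2}\,\|q^{1/2}\|_\nu\,\|f^{1/2}\|_{\nu'}\big)^k
\le C\sigma^l.
\]
Thus $\int a^kd\lambda\le C\int_0^\infty\min(1,\sigma^2)\sigma^{-2}d\sigma=2C$.

\emph{Step 4: integration.} Let
$D=\{(\xi_1,\xi_2):a(\xi_1)a(\xi_2)\le\exp(-c\epsilon_n^2)\}$, with $c$ as in
\eqref{gap}. For every point outside $\Omega_n$, the domain of integration in
\eqref{average} lies in the nonrandom set $D$. Put $n_*=\min(n_1,n_4)$. By
Tonelli's theorem and \eqref{point},
\begin{align*}
E\sup_{\Omega_n^c}L^{1/2}
&\le Cn^{9/2}\iint_D\{a(\xi_1)a(\xi_2)\}^{n_*}\,d\lambda\,d\lambda\\
&\le Cn^{9/2}\exp\{-c\epsilon_n^2(n_*-k)\}\Big(\int a^k\,d\lambda\Big)^2.
\end{align*}
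The lemma follows from \eqref{young}, since $n_*\ge cn$ and
$n\epsilon_n^2=n^{1/5}$.
\end{proof}

On $\Omega_n$ we use the local parameter $u=(u_1,u_2)\in\mathbb R^4$, where
$u_h=n^{1/2}(\xi_h-\xi_0)$. Put $m_i=w_iu_1+(1-w_i)u_2$ and
\begin{gather*}
X_{ni}=n^{-1/2}\sum_{j=1}^{n_i}S(y_{ij}),\qquad
J_{ni}=n^{-1}\sum_{j=1}^{n_i}S(y_{ij})S(y_{ij})^\top,\\
Q_n(\theta,u)=\sum_{i=1}^4\big(2m_i^\top X_{ni}-m_i^\top J_{ni}m_i\big).
\end{gather*}

\begin{lem}\label{local}
Under the conditions of Theorem~\ref{main},
$\sup_{\Omega_n}|2\log L-Q_n|=o_p(1)$.
\end{lem}

\begin{proof}
Write $L=\prod_{i,j}(1+\delta_{ij})$, with one factor for each observation, and
let $e_{ij}=n^{-1/2}m_i^\top S(y_{ij})$ be the linear part of $\delta_{ij}$.
Put $G_{ij}=G(y_{ij})$. On $\Omega_n$, \eqref{taylor} bounds $|\delta_{ij}|$
and $|e_{ij}|$ by $2\epsilon_nG_{ij}$, and $|\delta_{ij}-e_{ij}|$ by
$2\epsilon_n^2G_{ij}$. Hence
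\[
\sum_{i,j}\big(|\delta_{ij}|^3+|\delta_{ij}^2-e_{ij}^2|\big)
\le C\epsilon_n^3\sum_{i,j}(G_{ij}^3+G_{ij}^2)=O_p(n^{-1/5}).
\]
Since $W$ has mean zero and finite variance, \eqref{taylor} also gives
\[
\Big|\sum_{i,j}(\delta_{ij}-e_{ij})\Big|
\le\epsilon_n^2\sum_i\Big|\sum_jW(y_{ij})\Big|+\epsilon_n^3\sum_{i,j}G_{ij}
=O_p(n^{-3/10}+n^{-1/5}).
\]
Neither upper bound depends on the parameters. By the first, with probability
tending to one, all $|\delta_{ij}|\le1/2$ throughout $\Omega_n$. For
$|\delta|\le1/2$ we have $|\log(1+\delta)-\delta+\delta^2/2|\le|\delta|^3$.
Therefore, uniformly on $\Omega_n$,
\[
2\log L=\sum_{i,j}(2e_{ij}-e_{ij}^2)+o_p(1)=Q_n+o_p(1).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

\noindent\emph{Proof of Part (i).}
By Lemma~\ref{global} and Markov's inequality, with probability tending to one,
$L<1$ everywhere outside $\Omega_n$. On the other hand, $L$ is continuous on
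the compact set $\Omega_n$ and equals one at $\xi_1=\xi_2=\xi_0$. On this event
the full and null maxima are therefore attained, and all maximizers lie in
$\Omega_n$.

The central limit theorem and the law of large numbers give
\begin{equation}\label{clt}
(X_{ni},J_{ni})_{i=1}^4\dto(X_i,p_i\bm A)_{i=1}^4,
\end{equation}
where the $X_i\sim N(0,p_i\bm A)$ are independent. Let $\ell_n$ be the least of
the eigenvalues of $J_{n1}$ and $J_{n4}$. By A5, it converges in probability to
a positive constant. Since $m_1=u_1$, $m_4=u_2$, $|m_i|\le|u|$, and each
$J_{ni}$ is positive semidefinite,
\begin{equation}\label{coercive}
Q_n(\theta,u)\le2|u|\sum_i|X_{ni}|-\ell_n|u|^2
\qquad\text{for all }\theta\in[0,1],\ u\in\mathbb R^4.
\end{equation}
It follows that $|u|=O_p(1)$ uniformly on the set $\{Q_n\ge-1\}$. Every MLE has
$\log L\ge0$, so by Lemma~\ref{local} it belongs to this set with probability
tending to one. This proves Part (i).

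\medskip
\noindent\emph{Proof of Part (ii).}
As $Q_n(\theta,0)=0$, the maximizers of $Q_n$ over $[0,1]\times\mathbb R^4$,
with or without the constraint $u_1=u_2$, also belong to $\{Q_n\ge-1\}$. They
thus lie in $\Omega_n=\{|u_1|,|u_2|\le n^{1/10}\}$ with probability tending to
one. Lemma~\ref{local} now gives
\[
R_n=\max Q_n-\max_{u_1=u_2}Q_n+o_p(1).
\]
Both maxima are continuous functions of the coefficients
$(X_{ni},J_{ni})_{i=1}^4$ wherever $\ell_n>0$, because \eqref{coercive} locally
confines the maximization to a fixed compact set. By \eqref{clt} and the
continuous mapping theorem, $R_n\dto\max Q-\max_{u_1=u_2}Q$, where $Q$ is
defined like $Q_n$ with coefficients $(X_i,p_i\bm A)$.

To evaluate this limit, write $u_1=v_1+v_2$ and $u_2=v_1-v_2$, so that
$m_i=v_1+(2w_i-1)v_2$. By \eqref{design}, $\sum_ip_i(2w_i-1)=0$ and
$\sum_ip_i(2w_i-1)^2=\tau(\theta)$. With
$b(\theta)=X_1-X_4+(2\theta-1)(X_2-X_3)$, we obtain
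\begin{equation}\label{split}
Q=\Big\{2v_1^\top\sum_iX_i-v_1^\top\bm Av_1\Big\}
+\big\{2v_2^\top b(\theta)-\tau(\theta)v_2^\top\bm Av_2\big\}.
\end{equation}
The constraint $u_1=u_2$ means $v_2=0$, so the first term contributes equally
to the two maxima. Completing the square in the second gives
\[
\max Q-\max_{u_1=u_2}Q
=\max_\theta\big|\{\tau(\theta)\bm A\}^{-1/2}b(\theta)\big|^2.
\]
The vectors $\{(1-r)\bm A\}^{-1/2}(X_1-X_4)$ and $(r\bm A)^{-1/2}(X_2-X_3)$ are
independent and standard normal in $\mathbb R^2$. Calling them
$(z_{11},z_{21})^\top$ and $(z_{12},z_{22})^\top$, we see from \eqref{Z} that
the last maximum is $R$. This proves Part (ii).

\medskip
\noindent\emph{Proof of \eqref{rep}.}
We use a complex form of the polar coordinates of \citet{LLLP}, which makes
their matrix diagonalization unnecessary. The coefficients in \eqref{Z} are
$\cos\phi$ and $\sin\phi$, where $\tan\phi=(2\theta-1)\tan\gamma$, and $\phi$
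runs over $[-\gamma,\gamma]$ as $\theta$ runs over $[0,1]$. Put
\[
\zeta_1=z_{11}+\ii z_{21},\quad \zeta_2=z_{12}+\ii z_{22},\qquad
\omega_1=\frac{\zeta_1-\ii\zeta_2}{\sqrt2},\quad
\omega_2=\frac{\zeta_1+\ii\zeta_2}{\sqrt2}.
\]
The map $(\zeta_1,\zeta_2)\mapsto(\omega_1,\omega_2)$ is unitary, so the real
and imaginary parts of $\omega_1$ and $\omega_2$ are again independent standard
normal variables. We may therefore write $\omega_1=\rho_1e^{-\ii U_1}$ and
$\omega_2=\rho_2e^{\ii(U_2-\pi/2)}$, with $\rho_1,\rho_2,U_1,U_2$ distributed
as in the theorem. Then
\[
Z_1^2(\theta)+Z_2^2(\theta)=|\zeta_1\cos\phi+\zeta_2\sin\phi|^2
=\frac{|\omega_1e^{\ii\phi}+\omega_2e^{-\ii\phi}|^2}{2}
=\frac{\rho_1^2+\rho_2^2}{2}+\rho_1\rho_2\cos(2\eta-2\phi).
\]
The maximizing $\phi$ is the point of $[-\gamma,\gamma]$ nearest to $\eta$
modulo $\pi$. It is congruent to $\eta$ on $A_1$, equal to $\gamma$ on $A_2$,
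and equal to $-\gamma$ on $A_3$. The overlaps of these sets have probability
zero, so \eqref{rep} follows. \qed

\begin{thebibliography}{99}

\bibitem[Aza\"{\i}s et~al.(2014)]{ADR}
Aza\"{\i}s, J.-M., Delmas, C. \& Rabier, C.-E. (2014).
Likelihood ratio test process for quantitative trait locus detection.
\emph{Statistics} \textbf{48}, 787--801.

\bibitem[Chen and Chen(2005)]{CC}
Chen, Z. \& Chen, H. (2005).
On some statistical aspects of the interval mapping for QTL detection.
\emph{Statist. Sinica} \textbf{15}, 909--925.

\bibitem[Chen et~al.(2018)]{CLL}
Chen, J., Li, P. \& Liu, G. (2018).
Homogeneity testing under finite location-scale mixtures. arXiv:1809.06447.

\bibitem[Cover and Thomas(2006)]{CT}
Cover, T. M. \& Thomas, J. A. (2006).
\emph{Elements of Information Theory}, 2nd edn. Wiley, Hoboken.

\bibitem[Ekvall et~al.(2026)]{EHBA}
Ekvall, K. O., H\"ossjer, O., Bottai, M. \& Albin, J. M. P. (2026).
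Asymptotics for likelihood ratio tests of boundary points with singular
information and unidentifiable nuisance parameters. arXiv:2605.08471.

\bibitem[Golubev and Spokoiny(2009)]{GS}
Golubev, Y. \& Spokoiny, V. (2009).
Exponential bounds for minimum contrast estimators. arXiv:0901.0655.

\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I. A. \& Has'minskii, R. Z. (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

\bibitem[Kiefer and Wolfowitz(1956)]{KW}
Kiefer, J. \& Wolfowitz, J. (1956).
Consistency of the maximum likelihood estimator in the presence of infinitely
many incidental parameters. \emph{Ann. Math. Statist.} \textbf{27}, 887--906.

\bibitem[Lander and Botstein(1989)]{LB}
Lander, E. S. \& Botstein, D. (1989).
Mapping Mendelian factors underlying quantitative traits using RFLP linkage
maps. \emph{Genetics} \textbf{121}, 185--199.

\bibitem[Liu et~al.(2025a)]{LLLP}
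Liu, G., Li, P., Liu, Y. \& Pu, X. (2025a).
Hypothesis testing for quantitative trait locus effects in both location and
scale in genetic backcross studies. arXiv:2507.14253.
(Our comparisons refer to the article and its appendix; we have not seen the
separate supplement.)

\bibitem[Liu et~al.(2025b)]{LLLPb}
Liu, G., Li, P., Liu, Y. \& Pu, X. (2025b).
On consistency of the MLE under finite mixtures of location-scale distributions
with a structural parameter. arXiv:2507.13764.

\bibitem[Pitman(1979)]{Pitman}
Pitman, E. J. G. (1979).
\emph{Some Basic Theory for Statistical Inference}. Chapman and Hall, London.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} \textbf{20}, 595--601.

\bibitem[Wong and Shen(1995)]{WS}
Wong, W. H. \& Shen, X. (1995).
Probability inequalities for likelihood ratios and convergence rates of sieve
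MLEs. \emph{Ann. Statist.} \textbf{23}, 339--362.

\bibitem[Zhang et~al.(2008)]{ZCL}
Zhang, H., Chen, H. \& Li, Z. (2008).
An explicit representation of the limit of the LRT for interval mapping of
quantitative trait loci. \emph{Statist. Probab. Lett.} \textbf{78}, 207--213.

\end{thebibliography}

\end{document}
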